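\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RL}{\textnormal{RL}}
\newcommand{\ReLU}{\textnormal{ReLU}}
\newcommand{\Sh}{\mathcal{S}_{\mathbf{h}}}

\begin{document}
\title{The largest number of affine regions that an isotropic initialization can give a ReLU feed-forward neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A ReLU network with $d$ inputs and width $n$ can multiply its number of affine regions by a factor of order $n^d$ in every layer. We determine how much of this factor is available at a random initialization. We allow every scheme with independent layers that is invariant under rotations of each layer's input. The biases and the dependence between the neurons of a layer are arbitrary. If each weight matrix is also rescaled by a random number between one and two, the optimal expected factor is $n^{\lceil d/2\rceil}$, up to constants for odd $d$ and up to logarithms for even $d$. We find the optimum for unequal widths as well. Without the rescaling the exponent is at most $d/2+2$. For $d\ge n$ the optimal factor lies between $1.207^n$ and $1.26^n$, up to constants. The upper bounds rest on a weighted form of the upper bound theorem for polytopes. The lower bounds come from layers with a cold center.
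\end{abstract}

\section{Introduction}
The number of affine regions of a ReLU feed-forward network is a common measure of its expressivity. For $d$ inputs and $L$ layers of width $n$, three kinds of results are known.
\begin{itemize}
\item For fixed $d$, the maximum over all parameters grows by a factor of order $n^d$ per layer \cite{montufar,raghu,serra}. For $d\ge n$, the construction in \cite{serra} gives a factor $4^{\lfloor n/3\rfloor}\approx1.587^n$, and the bounds from activation histograms \cite{hvdg,hinz} give a factor of order $2^n$.
\item Standard random initializations stay far below the maximum. Under assumptions on the moments of the gradients and on the density of the biases, the expected number of regions per unit volume is polynomial in the number of neurons \cite{hr1,hr2}. Precise asymptotics along a line at fixed depth are given in \cite{oh1}. These results depend on the chosen distribution and do not limit what another distribution could achieve.
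\item Exponentially many regions can be present at initialization if each layer is built to fit the parameters of the previous one \cite{milkert}.
\end{itemize}

Hinz \cite{hinz} asked how the number of regions of an initialized network can be maximized. His analysis of activation histograms suggests a design rule for single layers. Arrangements with a \emph{hot center}, a central region where all neurons are active, should favor many regions, and arrangements with a \emph{cold center} should give few. He also pointed out that layer-wise bounds suffer a \emph{composition loss}, because a layer need not be able to cut all earlier regions as often as it can cut one of them.

We answer this question for isotropic initializations. In such a scheme each layer may be designed at will, with any arrangement, orientation and scaling of its neurons, but it is turned into a uniformly random position relative to the previous layer. The class contains the Gaussian and orthogonal schemes \cite{he,saxe} with arbitrary variances and biases. It separates what can be gained by designing layers from what requires aligning them. Our results are the following.
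\begin{itemize}
\item For fixed $d$ and randomly rescaled layers, the best factor per layer is $n^{\lceil d/2\rceil}$, up to logarithms if $d$ is even (Corollary~\ref{cor:equal}). This is roughly the square root of the factor for aligned layers. Theorem~\ref{thm:main} gives the optimum for unequal widths.
\item For $d\ge n$ the best factor lies between $1.207^n$ and $1.26^n$ (Theorem~\ref{thm:all}). Thus independent layers can produce a number of regions that is exponential in the total number of neurons. Compared with aligned layers, they still lose a factor exponential in the width at every layer.
\item The lower bounds are attained by cold centers. In the sharp case above, a hot center therefore cannot improve the exponent.
\end{itemize}
The upper bounds assume nothing about moments, densities or condition numbers. We know of no earlier bound below the worst case that is uniform over all isotropic schemes.

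Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:volume} bounds the volume of the image of one layer. Section~\ref{sec:compose} shows that such bounds compose across layers, describes the construction and states the main results. Section~\ref{sec:summary} lists what remains open. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
We use the notation of \cite{hinz}. The set $\RL(k,n)$ consists of the maps $\R^k\to\R^n$, $x\mapsto\ReLU(Wx+b)$. A network with input dimension $d=n_0\ge1$ and widths $n_1,\dots,n_L$ is a tuple $\mathbf h=(h_1,\dots,h_L)$, where $h_l\in\RL(n_{l-1},n_l)$ has parameters $(W_l,b_l)$. A neuron is \emph{active} at an input if its pre-activation is positive. The set of activation patterns attained on $\R^d$ is $\Sh$, and $|\Sh|$ is the \emph{number of affine regions}.

\begin{definition}\label{def:iso}
A random network is an \emph{isotropic initialization} if
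\begin{enumerate}
\item the pairs $(W_1,b_1),\dots,(W_L,b_L)$ are independent, and
\item $(W_lO,b_l)$ has the same law as $(W_l,b_l)$ for every $l$ and every orthogonal matrix $O$.
\end{enumerate}
It has \emph{random gains} if it arises from an isotropic initialization by replacing each $W_l$ with $\lambda_lW_l$, where the $\log_2\lambda_l$ are uniform on $[0,1]$ and independent of each other and of everything else.
\end{definition}

Inserting independent Haar orthogonal matrices in front of the layers of any fixed network gives an example. If $b_2=\dots=b_L=0$, then gains do not change $\Sh$. Every statement about random gains therefore also holds for isotropic initializations that have biases in the first layer only.

We write $|\cdot|=|\cdot|_2$ and $|\cdot|_1$ for the $\ell_2$ and $\ell_1$ norms. On the exterior power $\Lambda^k\R^n$ they refer to the standard basis $(e_B)$, indexed by the $k$-subsets $B$ of $\{1,\dots,n\}$. The rows of $W$ with indices in $B$ form $W_B$. Piecewise affine maps are continuous and have finitely many pieces. For such a map $f:\R^k\to\R^n$ we put, almost everywhere,
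\[
J_f=\partial_1f\wedge\dots\wedge\partial_kf\in\Lambda^k\R^n .
\]
The area of the unit sphere in $\R^{k+1}$ is $\omega_k$, so that $\omega_k\le\pi\omega_{k-1}$. Positive constants such as $c_d$ and $C_d$ depend only on their index and may change from line to line.

We use McMullen's upper bound theorem \cite{mcmullen} in its asymptotic form: an intersection of $m$ closed halfspaces in $\R^D$ has at most $C_D(1+m)^{\lfloor D/2\rfloor}$ faces.

\section{The volume of a layer}\label{sec:volume}
\subsection{Intuition and definitions}
A layer of width $n$ bends a $k$-dimensional flat into a surface with up to order $n^k$ pieces. The framework \cite{hvdg} charges each piece as if it were a whole flat. If the next layer is in random position, a small piece is rarely cut, and it should be charged according to its size.

After homogenizing we may ignore the biases. For $W\in\R^{m\times D}$ let $\phi(x)=\ReLU(Wx)$. Then
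\begin{equation}\label{eq:J}
J_\phi(x)=\sum_{|B|=D}\det(W_B)\,\mathbf 1\{W_Bx>0\}\,e_B .
\end{equation}

\begin{definition}
For $q\in\{1,2\}$ the \emph{maximal layer volume} is
\[
\nu_q(D,m)=\sup_{W\in\R^{m\times D}}(2\pi)^{-D/2}\int_{\R^D}|J_\phi(x)|_q\,e^{-|\phi(x)|^2/2}\,dx .
\]
\end{definition}

For $q=2$ the expression under the supremum is the sum of the solid angles of the images of all regions, where a whole $D$-dimensional subspace counts as one. Heuristically, an image can have a large angle only if few neurons dominate on it. So the cold end of the activation histogram matters, and that end is governed by face numbers of polyhedra \cite{cs}. The next lemma allows us to make this precise.

\subsection{A weighted upper bound theorem}
Let $P=\{x\in\R^D\mid Wx\le y\}$ with $W\in\R^{m\times D}$. We call this system \emph{simple} if, at every point of $\R^D$, the rows of $W$ for which equality holds are linearly independent. Each vertex of $P$ is then identified with its set $B$ of $D$ tight constraints. Let $\mathcal V(P)$ be the family of these sets.

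\begin{lemma}\label{lem:ubt}
For every simple system and all $t_1,\dots,t_m\in[0,1]$,
\begin{align}
\sum_{B\in\mathcal V(P)}\ \prod_{i\in B}\sqrt{t_i}\ \prod_{i\notin B}(1-t_i)&\le1,\label{eq:ubt1}\\
\sum_{B\in\mathcal V(P)}\ \prod_{i\in B}\sqrt{t_i}&\le C_D\Big(1+\sum_{i=1}^mt_i\Big)^{\lfloor D/2\rfloor}.\label{eq:ubt2}
\end{align}
\end{lemma}

\subsection{Volume bounds}
We give each neuron a random threshold and apply Lemma~\ref{lem:ubt} to the polyhedron on which no neuron exceeds its threshold. For suitable distributions, the expected weight of its vertices is the integral that defines $\nu_1$, or is close to it. Appendix~\ref{app:volume} derives the following bounds in this way.

\begin{proposition}\label{prop:volume}
Let $D\ge1$ and $m\ge2$.
\begin{enumerate}
\item[(a)] $\nu_1(D,m)\le\kappa^m$ for an absolute constant $\kappa<1.26$.
\item[(b)] $\nu_1(D,m)\le C_D\,m^{D/2}(\log m)^{\lfloor D/2\rfloor}$.
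\item[(c)] $\nu_2(D,m)\le C_D\,m^{D/2}$ for even $D$, and $\nu_2(D,m)\le C_D\,m^{(D-1)/2}(\log m)^{(D+1)/2}$ for odd $D$.
\end{enumerate}
\end{proposition}

\subsection{A note on the origin of the ideas}
Splitting the constraints at a vertex by means of a linear objective is a classical way to prove the upper bound theorem, see \cite{mcmullen,seidel}. Combining that theorem with random sampling is due to Clarkson and Shor \cite{cs}. Expected numbers of zeros are expressed as spherical volumes in \cite{ek}. Square-root laws for them are known for dense polynomial systems \cite{ss} and for sparse univariate polynomials \cite{jpsz}. Bounding such a volume by a sum over coordinate projections, which is our passage from $\nu_2$ to $\nu_1$, is used for random fewnomials in \cite{bet}.

In the next section we count regions through vertices, and vertices by integrating over the biases, as in \cite{hr1,hr2}. A supremum over all flats is used to compose bounds in \cite{hvdg}, and a supremum over all segments is used for random networks in \cite{oh2}. Our construction combines the folding principle of \cite{montufar} with Gale's description of cyclic polytopes \cite{gale}.

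\section{Composing layers in random position}\label{sec:compose}
\subsection{Motivation: the composition loss}
Suppose that the later layers cut every $k$-flat into few regions on average. We want to conclude that they cut a bent $k$-flat into not many more. These layers can have arbitrary depth, so we retain only two facts about them. The expected number of vertices that they create on a surface is an integral over that surface, and the integrand is invariant under rotations. Biases make the integrand depend on the distance to the origin in an arbitrary way. Random gains serve to smooth this dependence.

\subsection{Layer-wise bounds}
\begin{definition}\label{def:density}
An \emph{invariant $k$-density} on $\R^n$ is a measurable function $\Psi:\R^n\times\Lambda^k\R^n\to[0,\infty]$ that is absolutely homogeneous and subadditive in its second argument and satisfies $\Psi(Oy,OJ)=\Psi(y,J)$ for all orthogonal $O$. For piecewise affine $f:\R^k\to\R^n$ let
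\[
\Psi[f]=\int_{\R^k}\Psi(f(x),J_f(x))\,dx,\qquad \|\Psi\|=\sup_{f\text{ affine}}\Psi[f].
\]
Let either $\lambda=1$ or $\log_2\lambda$ be uniform on $[0,1]$. Numbers $\gamma(k,n)\ge0$ with $\gamma(0,n)=1$ satisfy the \emph{bound condition for $\lambda$} if
\[
\E\,\Psi[\lambda h]\le\gamma(k,n)\,\|\Psi\|
\]
for all $k,n\ge1$, all $h\in\RL(k,n)$ and all invariant $k$-densities $\Psi$ on $\R^n$ with $\|\Psi\|<\infty$.
\end{definition}

\begin{proposition}\label{prop:compose}
If $\gamma$ satisfies the bound condition for $\lambda=1$, then every isotropic initialization satisfies
\begin{equation}\label{eq:compose}
\E|\Sh|\le3^{d+1}\max_{0\le k_0\le d}\ \sum_{k_0\ge k_1\ge\dots\ge k_L=0}\ \prod_{l=1}^L\binom{n_l}{k_{l-1}-k_l}\gamma(k_l,n_l).
\end{equation}
If $\gamma$ satisfies it for random $\lambda$, then \eqref{eq:compose} holds for every isotropic initialization with random gains.
\end{proposition}

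Counting pieces shows that $\gamma(k,n)=\sum_{j\le k}\binom nj$ is always valid. The next result replaces the number of pieces by their volume.

\begin{proposition}\label{prop:gamma}
The following choices satisfy the bound condition.
\begin{enumerate}
\item[(a)] For random $\lambda$ and $k\ge1$: $\gamma(k,n)=C_k\,\nu_2(k+1,n+1)$.
\item[(b)] For $\lambda=1$: $\gamma(1,n)=n+1$ and, for $k\ge2$ and any $0<\eta\le1/2$,
\[
\gamma(k,n)=\frac{57k^{3/2}}{\eta}\,\nu_1(k+1,n+1)+16\sqrt k\,\binom{n+1}{k+1}(2\eta)^{k/2-1}.
\]
\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:compose}.

\subsection{Layers with a cold center}
Let the input of a layer be a real polynomial $p$ of degree at most $k$. Consider the pre-activations $-T^ip(i)$ for $i=1,\dots,m$, where $T$ is large. All these neurons are inactive on the cone $\{p\mid p(1),\dots,p(m)\ge0\}$. For $k\ge2$ this cone is polar to a cyclic polytope and every hyperplane contributes a facet, so it is a cold center.

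As $T\to\infty$, the image of the layer approaches order $m^{\lceil k/2\rceil}$ whole coordinate orthants of dimension $k+1$. For even $k$ one neuron has to be reversed to achieve this. Under a Gaussian map to $\R^{k+1}$, each of these orthants covers a given non-zero point with probability $2^{-k-1}$. The layer therefore folds its input without any knowledge of the next layer. Appendix~\ref{app:lower} turns this into the following statement.

\begin{proposition}\label{prop:lower}
Let $d\ge k_0\ge\dots\ge k_L=0$ and $2\lceil k_l/2\rceil+1\le m_l\le n_l$ for $l=1,\dots,L$. There is an isotropic initialization with Gaussian weights and $b_2=\dots=b_L=0$ such that
\[
\E|\Sh|\ge\prod_{l=1}^L\Bigg[2^{-k_l-2}\binom{m_l-1-\lceil k_l/2\rceil}{\lceil k_l/2\rceil}\sum_{j=0}^{k_{l-1}-k_l}\binom{n_l-m_l}{j}\Bigg].
\]
\end{proposition}

\subsection{Main results}
For $\mathbf n=(n_1,\dots,n_L)$ define
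\[
R(d,\mathbf n)=\max_{d\ge k_0\ge k_1\ge\dots\ge k_L=0}\ \prod_{l=1}^Ln_l^{\,k_{l-1}-\lfloor k_l/2\rfloor}.
\]
Without the terms $\lfloor k_l/2\rfloor$ this would be $\prod_ln_l^d$, which is the maximum over all networks up to a constant factor per layer.

\begin{theorem}\label{thm:main}
Let $L\ge1$ and $n_1,\dots,n_L\ge2d+4$. The supremum over all isotropic initializations with random gains satisfies
\[
c_d^L\,R(d,\mathbf n)\ \le\ \sup\E|\Sh|\ \le\ C_d^L\,R(d,\mathbf n)\prod_{l=1}^{L-1}(\log n_l)^{d/2+1}.
\]
\end{theorem}

\begin{corollary}\label{cor:equal}
Let $n_1=\dots=n_L=n\ge2d+4$. Then
\[
R(d,\mathbf n)=n^{\,d+\lceil d/2\rceil(L-1)} .
\]
For odd $d$ the logarithms in Theorem~\ref{thm:main} can be omitted. For every $d$, some isotropic initialization with random gains has $|\Sh|\ge c_d^LR(d,\mathbf n)$ with probability at least $1-3Le^{-c_dn}$.
\end{corollary}

The second theorem needs no gains and includes large input dimensions.

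\begin{theorem}\label{thm:all}
Let $n_1=\dots=n_L=n\ge2$. Every isotropic initialization satisfies
\[
\E|\Sh|\le C_d^L\,n^{\,d+(d/2+2)(L-1)}\qquad\text{and}\qquad \E|\Sh|\le C^L(9L)^n\,1.26^{\,n(L-1)} .
\]
If $d\ge n$, some isotropic initialization satisfies
\[
\E|\Sh|\ge c^L\,1.207^{\,n(L-1)} .
\]
Here $c$ and $C$ are positive absolute constants.
\end{theorem}

These three statements are deduced from the preceding propositions in Appendix~\ref{app:main}.

\section{Summary}\label{sec:summary}
We have determined how many regions can be obtained by designing the layers of a network separately and joining them in random position. The relevant layer-wise quantity is the volume of the image of a flat. For fixed dimension its maximum has the order of the number of facets of a cyclic polytope, up to logarithms. Table~\ref{tab:rates} compares the resulting growth with that of arbitrary networks.

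\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Class&$d$ fixed, $n\to\infty$&$d\ge n$\\
\hline\hline
all networks \cite{montufar,serra,hinz}&$n^d$&$1.587^n$ to $2^n$\\
\hline
isotropic&$n^{\lceil d/2\rceil}$ to $n^{d/2+2}$&$1.207^n$ to $1.26^n$\\
\hline
isotropic with random gains&$n^{\lceil d/2\rceil}$&$1.207^n$ to $1.26^n$\\
\hline
\end{tabular}
\caption{Optimal growth factor per layer of the (expected) number of regions as $L\to\infty$, up to constants. For even $d$ the entry $n^{\lceil d/2\rceil}$ in the last row holds up to a power of $\log n$.}
\label{tab:rates}
\end{table}

Several questions remain open. We do not know whether the logarithms for even $d$ are needed, whether the exponent $\lceil d/2\rceil$ persists without random gains, or what the exact base is for $d\ge n$. Our upper bounds do not cover schemes that are only invariant under permutations of the neurons, such as independent uniform weights. Finally, the extremal layers have weights of very different magnitudes. They show what is possible at initialization, and we make no claim about how they train.

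\appendix
\section{Results on the volume of a layer}\label{app:volume}
We use the following standard fact twice. If $X$ is a sum of independent $[0,1]$-valued random variables and $j\in\mathbb N$, then
\begin{equation}\label{eq:moment}
\E(1+X)^j\le C_j(1+\E X)^j .
\end{equation}
It follows by expanding the power and bounding each repeated factor by one.

\subsection{The weighted upper bound theorem}
\begin{proof}[Proof of Lemma~\ref{lem:ubt}]
Let $w_i$ be the rows of $W$. For $A\subset\{1,\dots,m\}$ put $t^A=\prod_{i\in A}t_i$, and let $P_A$ be the set of points of $P$ at which all constraints in $A$ are tight. Choose $v\in\R^D$ such that, for every $B\in\mathcal V(P)$, all coefficients in $v=\sum_{i\in B}\mu_iw_i$ are non-zero. Their signs split $B$ into $B^+$ and $B^-$.

Suppose $B^-\subset A\subset B$. On $P_A$ we have $\langle v,x\rangle\le\sum_{i\in B}\mu_iy_i$, with equality exactly at the vertex $B$. Hence $A$ determines $B$, and the intervals $\{A\mid B^-\subset A\subset B\}$ are pairwise disjoint. Using $-v$ gives the same for $B^+$.

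Let $I$ be a random set that contains each $i$ independently with probability $t_i$. The disjointness implies
\[
\sum_{B\in\mathcal V(P)}t^{B^\pm}\prod_{i\notin B}(1-t_i)=\sum_{B\in\mathcal V(P)}\mathbb P(B^\pm\subset I\subset B)\le1
\]
for both signs. The Cauchy--Schwarz inequality gives \eqref{eq:ubt1}.

The maps $B\mapsto B^\pm$ are injective, so the same inequality gives
\[
\sum_{B\in\mathcal V(P)}\sqrt{t^{B^+}t^{B^-}}\le\sum_{A:\,P_A\ne\emptyset}t^A=\E\,\big|\{A\subset I\mid P_A\neq\emptyset\}\big| .
\]
By simplicity, distinct sets $A$ counted on the right define distinct faces of the polyhedron given by the constraints in $I$. There are at most $C_D(1+|I|)^{\lfloor D/2\rfloor}$ such faces. Now \eqref{eq:moment} gives \eqref{eq:ubt2}.
\end{proof}

\subsection{Random thresholds}
\begin{proof}[Proof of Proposition~\ref{prop:volume}]
Fix $W$. Let $Y_1,\dots,Y_m$ be independent with a density $f$ on $(0,\infty)$, and let $P=\{x\mid Wx\le Y\}$. This system is almost surely simple. If $W_B$ is invertible, then $B\in\mathcal V(P)$ exactly when $x=W_B^{-1}Y_B$ satisfies $Y_i\ge\phi_i(x)$ for all $i\notin B$. For measurable $F,G\ge0$, the substitution $Y_B=W_Bx$ therefore gives
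\begin{multline}\label{eq:threshold}
\E\sum_{B\in\mathcal V(P)}\prod_{i\in B}F(Y_i)\prod_{i\notin B}G(Y_i)\\
=\sum_{|B|=D}|\det W_B|\int_{W_Bx>0}\ \prod_{i\in B}(Ff)(\phi_i(x))\ \prod_{i\notin B}\Big(\int_{\phi_i(x)}^\infty Gf\Big)\,dx .
\end{multline}

\emph{Part (a).} Define
\[
f_\pm(y)=\tfrac12\Big(\sqrt{y^2+2/\pi}\pm y\Big)e^{-y^2/2},\qquad\kappa=\int_0^\infty f_+,\qquad f=\frac{f_+}\kappa,\qquad t=\frac{f_-}{f_+}.
\]
Take $F=\sqrt t$ and $G=1-t$. Then
\[
(Ff)(y)=\kappa^{-1}(2\pi)^{-1/2}e^{-y^2/2},\qquad\int_y^\infty Gf=\kappa^{-1}e^{-y^2/2}.
\]
By \eqref{eq:J}, the right side of \eqref{eq:threshold} equals $\kappa^{-m}(2\pi)^{-D/2}\int|J_\phi|_1e^{-|\phi|^2/2}$. By \eqref{eq:ubt1}, the left side is at most one. It remains to estimate $\kappa$. We have $2\kappa-1=\int_0^\infty\sqrt{y^2+2/\pi}\,e^{-y^2/2}dy$, so
\[
(2\kappa-1)^2\le\int_0^\infty\Big(y^2+\frac2\pi\Big)e^{-2y^2/3}dy\int_0^\infty e^{-y^2/3}dy=\frac{9\pi+24}{16\sqrt2}=2.3102\ldots<1.52^2 .
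\]
Hence $\kappa<1.26$.

\emph{Part (b).} For $1\le\sigma\le2\sqrt m$ define
\[
g(y)=e^{-y^2/2-y/\sigma},\qquad f(y)=(y+1/\sigma)g(y),\qquad t(y)=(1+\sigma y)^{-2}.
\]
Take $F=\sqrt t$ and $G=1$. Then $Ff=g/\sigma$ and $\int_y^\infty f=g(y)$. Splitting the integral at $y=1$ shows
\[
\E\,t(Y_1)=\int_0^\infty\frac{g(y)\,dy}{\sigma(1+\sigma y)}\le\frac{\log(1+\sigma)+1}{\sigma^2}.
\]
Since $m/\sigma^2\ge1/4$, equations \eqref{eq:threshold}, \eqref{eq:ubt2} and \eqref{eq:moment} give
\[
\int|J_\phi|_1\,e^{-|\phi|^2/2-|\phi|_1/\sigma}\,dx\le C_D\,\sigma^D\Big(\frac{m\log(2\sigma)}{\sigma^2}\Big)^{\lfloor D/2\rfloor}.
\]
Consider the cone $K_\sigma=\{x\mid|\phi(x)|_1\le\sigma|\phi(x)|\}$. Along each ray from the origin $J_\phi$ is constant and $\phi$ is linear. Moreover $\int_0^\infty r^{D-1}e^{-r^2/2}dr\le C_D\int_0^\infty r^{D-1}e^{-r^2/2-r}dr$. Integrating ray by ray, we obtain
\begin{equation}\label{eq:cone}
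\int_{K_\sigma}|J_\phi|_1\,e^{-|\phi|^2/2}\,dx\le C_D\,\sigma^{D-2\lfloor D/2\rfloor}\big(m\log(2\sigma)\big)^{\lfloor D/2\rfloor}.
\end{equation}
For $\sigma=\sqrt m$ the cone is all of $\R^D$, which proves (b).

\emph{Part (c).} By homogeneity $\phi=\sum_jx_j\partial_j\phi$, so $\phi\wedge J_\phi=0$. Let $\iota_i$ denote contraction with the $i$-th basis vector. Applying it gives $\phi_iJ_\phi=\phi\wedge\iota_iJ_\phi$, and therefore $\phi_i|J_\phi|\le|\phi|\,|\iota_iJ_\phi|_1$. Summation over $i$ yields
\[
|\phi|_1\,|J_\phi|\le D\,|\phi|\,|J_\phi|_1 .
\]
Thus $|J_\phi|\le(2D/\sigma)|J_\phi|_1$ on $K_\sigma\setminus K_{\sigma/2}$. These sets cover $\{\phi\neq0\}$ as $\sigma$ runs through the powers of two in $[1,2\sqrt m]$, and $J_\phi=0$ almost everywhere on $\{\phi=0\}$. We now apply \eqref{eq:cone} to each set. For even $D$ the total is at most $C_Dm^{D/2}\sum_\sigma\sigma^{-1}(\log2\sigma)^{D/2}$, and this series converges. For odd $D$ there are $O(\log m)$ terms, each at most $C_D(m\log m)^{(D-1)/2}$.
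\end{proof}

\section{Results on the composition of layers}\label{app:compose}
\subsection{From regions to densities}
\begin{proof}[Proof of Proposition~\ref{prop:compose}]
By isotropy we may write $W_l=\lambda_lW_l'O_l$, where the Haar orthogonal matrices $O_l$, the gains $\lambda_l$ and the pairs $(W_l',b_l)$ are all independent. In the case without gains, $\lambda_l=1$.

\emph{Step 1: the biases may be assumed to have densities.}
Replace $b_l$ by $b_l-\varepsilon^{L+1-l}\xi_l$, with independent $\xi_l$ uniform on $[1,2]^{n_l}$. At a fixed input, the pre-activations of layer $l$ change by $-\varepsilon^{L+1-l}(\xi_l+O(\varepsilon))$. For small $\varepsilon$, positive values stay positive and the others become negative. So every attained pattern survives for small $\varepsilon$. By Fatou's lemma it suffices to prove \eqref{eq:compose} for the perturbed initializations. We may therefore assume that each $b_l$ has a conditional density given $W_l'$.

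\emph{Step 2: vertices are counted by an invariant density.}
Consider the layers $l,\dots,L$, with the gain $\lambda_l$ of the first of them omitted. Let $\zeta(y)$ be the vector of all their pre-activations at the input $y\in\R^{n_{l-1}}$. For a formal activation pattern $s$ of these layers, let $\zeta^s(y)=A^sy+a^s$ be the same vector computed with each ReLU replaced by multiplication with its entry of $s$. Let $Q_s$ be the closed orthant with the signs prescribed by $s$. Induction over the layers shows that $\zeta(y)\in Q_s$ if and only if $\zeta^s(y)\in Q_s$, and that $\zeta(y)=\zeta^s(y)$ in this case.

The vector $a^s$ is the image of $(b_l,\dots,b_L)$ under a triangular matrix with unit diagonal, which depends only on the weights of later layers. Given all $W_j',O_j,\lambda_j$, it therefore has a density $g^s$ that does not depend on $O_l$.

Let $f:\R^k\to\R^{n_{l-1}}$ be a fixed piecewise affine map. Call $x\in\R^k$ a \emph{vertex of $f$} if at least $k$ entries of $\zeta(f(x))$ vanish. A system of affine equations with dependent linear parts almost surely has no solution when its constant terms have a joint density. Hence, almost surely, every vertex lies in the interior of a piece of $f$, exactly $k$ entries vanish there, and their gradients are independent.

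Let $k\ge1$. Sort the vertices by their pattern $s$ and by the set $I$ of vanishing entries, so that $|I|=k$ and $s$ is zero on $I$. Let $Q_{s,I}$ be the relatively open face of $Q_s$ on which exactly the entries in $I$ vanish. Almost surely a piece $X$ of $f$ contains at most one vertex of type $(s,I)$. It contains one exactly when $a^s$ lies in the image of the affine map
\[
X\times Q_{s,I}\ni(x,z)\mapsto z-A^sf(x).
\]
The Jacobian of this map is $|\det(A^s_I\,Df)|=|\langle\wedge A^s_I,J_f\rangle|$, where $\wedge A^s_I$ is the exterior product of the rows of $A^s_I$. By change of variables, the expected number of vertices of $f$ is $\Psi_{l,k}[f]$, where
\[
\Psi_{l,k}(y,J)=\sum_{s,I}\E\Big[\,|\langle\wedge A^s_I,J\rangle|\int_{Q_{s,I}}g^s(z-A^sy)\,dz\Big].
\]
We have $A^s=\tilde A^sO_l$ with $O_l$ independent of $(\tilde A^s,g^s)$. So $\Psi_{l,k}$ is an invariant $k$-density. With the gain restored, the expected number of vertices is $\E\,\Psi_{l,k}[\lambda_lf]$.

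Put $N_l(k)=\|\Psi_{l,k}\|$, which is at most the number of types and hence finite. Also put $N_l(0)=1$ for $l\le L+1$, and $N_{L+1}(k)=0$ for $k\ge1$.

\emph{Step 3: recursion.}
Let $f$ be affine and condition on layer $l$. Almost surely at most $k$ of its neurons vanish at any point of $\R^k$, and the common zero set of any $k-i$ of them is empty or a flat of dimension $i$. On such a flat, $h_l\circ f$ is an element of $\RL(i,n_l)$. A vertex of $f$ at which exactly these $k-i$ neurons of layer $l$ vanish is a vertex of this element with respect to the layers $l+1,\dots,L$. Those layers are independent of layer $l$. The bound condition gives
\[
N_l(k)\le\sum_{i=0}^k\binom{n_l}{k-i}\gamma(i,n_l)\,N_{l+1}(i).
\]
Consequently $N_1(k_0)$ is at most the sum in \eqref{eq:compose}.

\emph{Step 4: from vertices to regions.}
Take $l=1$, now with its gain, and let $\Delta\subset\R^d$ be a closed $d$-simplex. If $s$ is attained in $\Delta$, then $\{x\in\Delta\mid\zeta^s(x)\in Q_s\}$ is a non-empty polytope. Choose an extreme point $x$ of it. If $x$ lies in the relative interior of a $k$-face of $\Delta$, then at least $k$ pre-activations vanish at $x$. So $x$ is a vertex of an affine parametrization of the affine hull of that face. Almost surely exactly $k$ pre-activations vanish at every such vertex, and it is then chosen for at most $2^k$ patterns. The expected number of patterns attained in $\Delta$ is therefore at most
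\[
\sum_{k=0}^d\binom{d+1}{k+1}2^kN_1(k)\le3^{d+1}\max_{k\le d}N_1(k).
\]
Letting $\Delta$ increase to $\R^d$ completes the proof.
\end{proof}

\subsection{From densities to volumes}
\begin{proof}[Proof of Proposition~\ref{prop:gamma}]
For $k>n$ there is nothing to prove. Let $1\le k\le n$, let $h\in\RL(k,n)$ have parameters $(W,b)$, and put $\rho(x)=|h(x)|$. By scaling we may assume $\|\Psi\|\le1$. The set $\{\rho=0\}$ can be ignored, because $J_h=0$ almost everywhere on it.

\emph{Step 1: two radial profiles.}
For $r>0$ define
\[
\alpha(r)=r^k\,\Psi(re_1,\,e_2\wedge\dots\wedge e_{k+1}),\qquad\beta(r)=r^k\,\Psi(re_1,\,e_1\wedge\dots\wedge e_k),
\]
with $\alpha=0$ if $n=k$. Let $|y|=r$ and let $J$ be decomposable. We can write $J=(c_1v+c_2y/r)\wedge J'$, where $J'$ is a unit decomposable $(k-1)$-vector orthogonal to $y$, and $v$ is a unit vector orthogonal to both. If $n=k$, the term $c_1v$ is absent. Here $|c_1|=|y\wedge J|/r$ and $|c_2|\le|J|$. The reflection in $v^\perp$ fixes $y$ and changes the sign of $c_1$. So $c_1v\wedge J'$ is half the difference of $J$ and its reflection. Invariance and subadditivity give
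\begin{equation}\label{eq:profiles}
\alpha(r)\frac{|y\wedge J|}{r^{k+1}}\le\Psi(y,J)\le\alpha(r)\frac{|y\wedge J|}{r^{k+1}}+\beta(r)\frac{|J|}{r^k}.
\end{equation}

We now test $\|\Psi\|\le1$ on flats. A linear subspace gives the first inequality in
\begin{equation}\label{eq:mass}
\int_0^\infty\beta(r)\frac{dr}r\le\frac1{\omega_{k-1}},\qquad\int_a^{2a}\alpha(r)\frac{dr}r\le\frac{8\sqrt k}{\omega_{k-1}}\quad\text{for all }a>0 .
\end{equation}
For a flat at distance $\delta$ from the origin, the lower bound in \eqref{eq:profiles} gives
\[
\omega_{k-1}\int_\delta^\infty\alpha(r)\,\frac\delta r\Big(1-\frac{\delta^2}{r^2}\Big)^{k/2-1}\frac{dr}r\le1 .
\]
Take $\delta=a/(2\sqrt k)$. On $[a,2a]$ we have $\delta/r\ge1/(4\sqrt k)$ and $(1-\delta^2/r^2)^{k/2-1}\ge1/2$. This proves the second inequality in \eqref{eq:mass}.

\emph{Step 2: homogenization.}
Write $\nu_q=\nu_q(k+1,n+1)$. For $a\ge0$ let $\phi(x_0,x)=\ReLU(ax_0,\,Wx+x_0b)$. At the point $t(1,x)$ with $t>0$ we have
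\[
\phi=t\,(a,h(x)),\qquad J_\phi=a\,e_0\wedge J_h(x)+h(x)\wedge J_h(x).
\]
The two summands of $J_\phi$ use disjoint coordinates. The volume element is $t^k\,dt\,dx$, and $(2\pi)^{-(k+1)/2}\int_0^\infty t^ke^{-t^2r^2/2}dt=r^{-k-1}/\omega_k$. Therefore
\[
\int_{\R^k}\frac{\max(a|J_h|_q,\ |h\wedge J_h|_q)}{(a^2+\rho^2)^{(k+1)/2}}\,dx\le\omega_k\nu_q .
\]
We take $a=0$ and $a=r/\sqrt k$, and use $(1+1/k)^{k+1}\le4$ and $\omega_k\le\pi\omega_{k-1}$. This gives, for all $r>0$,
\begin{equation}\label{eq:hom}
\int\frac{|h\wedge J_h|_q}{\rho^{k+1}}\,dx\le\pi\omega_{k-1}\nu_q,\qquad\frac1{r^k}\int_{\rho\le r}|J_h|_q\,dx\le2\pi\sqrt k\,\omega_{k-1}\nu_q .
\end{equation}

\emph{Step 3: part (a).}
Averaging \eqref{eq:profiles} over $\lambda$ gives
\[
\E\,\Psi[\lambda h]\le\frac1{\log2}\int\Big(\frac{|h\wedge J_h|}{\rho^{k+1}}\int_\rho^{2\rho}\alpha(r)\frac{dr}r+\frac{|J_h|}{\rho^k}\int_\rho^{2\rho}\beta(r)\frac{dr}r\Big)dx .
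\]
The first term is at most $C_k\nu_2$ by \eqref{eq:mass} and \eqref{eq:hom}. In the second term we use $\rho^{-k}\le2^kr^{-k}$ and exchange the integrals. The same two estimates bound it by $C_k\nu_2$.

\emph{Step 4: part (b).}
For $k=1$ the map $h$ has at most $n+1$ pieces, and each contributes at most one. Let $k\ge2$. For $B\subset\{1,\dots,n\}$ put $X_B=\{x\mid W_Bx+b_B>0\}$ and
\[
(\delta_B,\psi_B)=\begin{cases}(|\det W_B|,\ \beta)&\text{if }|B|=k,\\(|\det(W_B,b_B)|,\ \alpha)&\text{if }|B|=k+1.\end{cases}
\]
The coordinate with index $B$ of $J_h$ or of $h\wedge J_h$, respectively, has absolute value $\delta_B\mathbf 1_{X_B}$. By \eqref{eq:profiles} and $|\cdot|\le|\cdot|_1$,
\begin{equation}\label{eq:sumB}
\Psi[h]\le\sum_{|B|\in\{k,k+1\}}\delta_B\int_{X_B}\psi_B(\rho)\,\rho^{-|B|}\,dx .
\end{equation}

Fix $B$ with $\delta_B>0$ and $X_B\ne\emptyset$. Then $W_B$ has rank $k$. The function $\rho$ is convex, and $\rho^2-|W_Bx+b_B|^2$ is convex on the closure of $X_B$. So $\rho$ attains its minimum $r_B$ over this closure at a point $x_B$, and
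\[
\rho(x)^2\ge r_B^2+|W_B(x-x_B)|^2\qquad\text{for }x\in X_B .
\]
We also have $\delta_B\le r_B^{|B|-k}\sqrt{\det W_B^\top W_B}$. For $|B|=k+1$ this follows by replacing the column $b_B$ with $W_Bx_B+b_B$, whose norm is at most $r_B$. Put $v_B(r)=\delta_B\operatorname{vol}\{x\in X_B\mid\rho(x)\le r\}$. For $r>r_B$ and $\theta=1-r_B/r$, the last two estimates give
\begin{equation}\label{eq:cap}
k\,r^{-|B|}v_B(r)\le\omega_{k-1}(1-r_B^2/r^2)^{k/2}\le\omega_{k-1}(2\theta)^{k/2}.
\end{equation}

Shrinking a sublevel set of $\rho$ towards $x_B$ shows, by convexity, that $v_B(r)/(r-r_B)^k$ is non-increasing. Since $v_B$ is non-decreasing, it is locally Lipschitz on $(r_B,\infty)$, with $v_B'(r)\le kv_B(r)/(\theta r)$ almost everywhere. By \eqref{eq:cap} it tends to zero at $r_B$. The term of $B$ in \eqref{eq:sumB} is therefore at most
\[
\int_{r_B}^\infty\psi_B(r)\,\frac{k\,r^{-|B|}v_B(r)}{\theta}\,\frac{dr}r .
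\]
We split this integral at $\theta=\eta$. The range $\theta\le\eta$ lies in $[r_B,2r_B]$. By \eqref{eq:cap}, \eqref{eq:mass} and $k\ge2$, it contributes at most $16\sqrt k\,(2\eta)^{k/2-1}$. There are $\binom{n+1}{k+1}$ sets $B$, which accounts for the second term of $\gamma$.

Summed over $B$, the ranges $\theta>\eta$ contribute at most $k/\eta$ times
\[
\int_0^\infty\beta(r)\Big(\frac1{r^k}\int_{\rho\le r}|J_h|_1\,dx\Big)\frac{dr}r+\int|h\wedge J_h|_1\Big(\int_\rho^\infty\frac{\alpha(r)}{r^{k+1}}\frac{dr}r\Big)dx .
\]
Summing \eqref{eq:mass} over dyadic intervals bounds the last inner integral by $16\sqrt k\,\rho^{-k-1}/\omega_{k-1}$. By \eqref{eq:mass} and \eqref{eq:hom}, the displayed expression is at most $(2+16)\pi\sqrt k\,\nu_1\le57\sqrt k\,\nu_1$.
\end{proof}

\section{Results on layers with a cold center}\label{app:lower}
\subsection{One layer}
Fix integers $k,e\ge0$ and $n\ge m\ge2\lceil k/2\rceil+1$. A \emph{signal} is a pair $u=(p,v)$ of a real polynomial $p$ of degree at most $k$ and a vector $v\in\R^e$. We call it \emph{positive} if $p(m+1)>0$. For $T>1$ let $Z_T$ be the linear map from signals to $\R^n$ with the following coordinates:
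\begin{align*}
&\text{\emph{folding neurons}:}&&\epsilon_i\,T^i\,p(i),&&i=1,\dots,m,\\
&\text{\emph{cutting neurons}:}&&p(m+1)+\textstyle\sum_{j=1}^ev_j\,i^j,&&i=1,\dots,n-m.
\end{align*}
Here $\epsilon_1=(-1)^k$ and $\epsilon_i=-1$ for $i\ge2$. For fixed $p$ with $p(m+1)>0$, the cutting neurons define hyperplanes in general position in $\R^e$. So they have $F=\sum_{j\le e}\binom{n-m}j$ sign patterns without zeros, and these do not depend on $p$. We call them the \emph{cutting patterns}.

Let $\mathcal B$ consist of all unions of $\lceil k/2\rceil$ disjoint pairs $\{i,i+1\}\subset\{2,\dots,m\}$, with the element $1$ added if $k$ is even. Every $B\in\mathcal B$ has $k+1$ elements, and
\[
|\mathcal B|=\binom{m-1-\lceil k/2\rceil}{\lceil k/2\rceil}.
\]

\begin{lemma}\label{lem:fold}
Let $B\in\mathcal B$, let $y\in\R^n$ be positive on the folding neurons in $B$ and zero elsewhere, and fix a cutting pattern. There are signals $u_T$ with $\ReLU(Z_Tu_T)\to y$ as $T\to\infty$ and with the following properties for all large $T$. The signal $u_T$ is positive, no coordinate of $Z_Tu_T$ vanishes, the given cutting pattern is attained, and $B$ consists of the $k+1$ largest indices of active folding neurons.
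\end{lemma}
\begin{proof}
Let $j=\min B$, so that $\epsilon_j=(-1)^k$. Define $p_T$ by the interpolation conditions $\epsilon_iT^ip_T(i)=y_i$ for $i\in B$. Then $T^jp_T$ converges to
\[
p^*(t)=c\prod_{i\in B\setminus\{j\}}(t-i)\qquad\text{with}\qquad p^*(j)=(-1)^ky_j .
\]
All $k$ roots exceed $j$, so $c>0$.

Let $i>j$ be an integer outside $B$. The roots above $i$ come in pairs, so $p^*(i)>0$. For large $T$, the folding neurons with such indices have negative pre-activations, and $p_T(m+1)>0$. For $i<j$ we have $p^*(i)\ne0$, so the pre-activation is non-zero and of order $T^{i-j}\to0$.

Finally choose $v^*$ that gives the cutting pattern when $p(m+1)=1$, and put $u_T=(p_T,\,p_T(m+1)v^*)$. The cutting neurons have the required signs and are of order $T^{-j}\to0$.
\end{proof}

\subsection{The network}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For layer $l$ use the above with $k=k_l$, $e=k_{l-1}-k_l$, $m=m_l$, $n=n_l$ and a number $T_l$ chosen below. Denote the resulting objects by $Z_l$, $F_l$ and $\mathcal B_l$. The signal space $E_l$ has dimension $k_{l-1}+1$.

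For $l\ge2$ put $W_l=Z_lG_l$ and $b_l=0$, where $G_l:\R^{n_{l-1}}\to E_l$ has independent standard Gaussian entries in a fixed basis of $E_l$. Let the first layer have the pre-activations $Z_1(u_0+G_1x)$. Here $u_0$ lies in the affine hyperplane $\{p(m_1+1)=1\}$ of $E_1$, and $G_1$ is a standard Gaussian map into the parallel subspace. With independent $G_l$, this initialization is isotropic.

Let $M_l$ be the number of activation patterns of the layers $l,\dots,L$ that are produced by a positive signal in $E_l$ at which no pre-activation of these layers vanishes. We call such a signal a \emph{witness} of its pattern. Since $k_0\le d$, the map $G_1$ is almost surely surjective. Patterns do not change when a signal is multiplied by a positive number. Hence $|\Sh|\ge M_1$ almost surely.

We choose $T_L,\dots,T_1$ in this order. By Lemma~\ref{lem:fold}, $M_L\ge F_L$ for large $T_L$. This covers the factor with index $L$, since $|\mathcal B_L|=1$.

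Let $l<L$. For each of the $M_{l+1}$ patterns choose the first witness in a fixed enumeration of the rational points of $E_{l+1}$. These witnesses are non-zero and independent of $G_{l+1}$. Say that $B\in\mathcal B_l$ \emph{covers} a witness $u$ if $u$ is a combination with positive coefficients of the columns of $G_{l+1}$ indexed by $B$. These $k_l+1$ columns almost surely form a basis of $E_{l+1}$ in which $u$ has no zero coordinate. Their law is invariant under sign changes, so $B$ covers $u$ with probability $2^{-k_l-1}$.

If $B$ covers $u$, then $u=G_{l+1}y$ for a vector $y$ as in Lemma~\ref{lem:fold}. For each cutting pattern, the lemma provides signals in $E_l$ whose images in $E_{l+1}$ converge to $u$. The witnesses of a pattern form an open set. For large $T_l$ these signals are therefore witnesses that induce the pattern of $u$ in the later layers. Different triples of $u$, $B$ and cutting pattern give different activation patterns. Writing $Y(u)$ for the number of sets $B$ that cover $u$, we obtain
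\begin{equation}\label{eq:liminf}
\liminf_{T_l\to\infty}M_l\ge F_l\sum_uY(u).
\end{equation}
The right side has expectation $2^{-k_l-1}F_l|\mathcal B_l|\,\E M_{l+1}$. By Fatou's lemma, every sufficiently large deterministic $T_l$ satisfies $\E M_l\ge2^{-k_l-2}F_l|\mathcal B_l|\,\E M_{l+1}$. Multiplying these inequalities proves the proposition.
\end{proof}

\section{Derivation of the main results}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Propositions~\ref{prop:gamma}(a) and~\ref{prop:volume}(c), for $1\le k\le d$ we may take
\begin{equation}\label{eq:gammafinal}
\gamma(k,n)\le\begin{cases}C_d\,n^{(k+1)/2}&\text{if $k$ is odd,}\\ C_d\,n^{k/2}(\log n)^{k/2+1}&\text{if $k$ is even.}\end{cases}
\end{equation}
In each term of \eqref{eq:compose}, the exponent of $n_l$ is then $k_{l-1}-k_l+\lceil k_l/2\rceil=k_{l-1}-\lfloor k_l/2\rfloor$. The last layer contributes no logarithm, and there are at most $(d+1)^L$ terms. This gives the upper bound.

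For the lower bound apply Proposition~\ref{prop:lower} to a sequence that attains $R(d,\mathbf n)$. Take $m_l=n_l$ if $k_{l-1}=k_l$, and $m_l=\lceil n_l/2\rceil$ otherwise. Since $n_l\ge2d+4$, this is admissible, and the factor with index $l$ is at least $c_d\,n_l^{\lceil k_l/2\rceil+k_{l-1}-k_l}$. Adding random gains does not change $\Sh$, because $b_2=\dots=b_L=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equal}]
The exponents add up to $k_0+\sum_{l=1}^{L-1}\lceil k_l/2\rceil$, which gives the value of $R$. For odd $d$, the bound \eqref{eq:gammafinal} is at most $C_dn^{(d+1)/2}$ for all $k\le d$, so no logarithms are needed.

For the last claim let $k$ be the largest odd number with $k\le d$, and put $j=(k+1)/2=\lceil d/2\rceil$. Use the construction with $k_0=d$, $k_1=\dots=k_{L-1}=k$ and $m_l$ as in the previous proof. Fix $l<L$ and condition on the witnesses in \eqref{eq:liminf}. Each $Y(u)$ is a function of the $n$ independent columns of $G_{l+1}$ and has mean at least $c_dn^j$. Because $k$ is odd, each index lies in at most $2n^{j-1}$ members of $\mathcal B_l$. So changing one column changes $Y(u)$ by at most this amount. McDiarmid's bounded differences inequality \cite{mcdiarmid} gives
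\[
\mathbb P\big(Y(u)<\tfrac12\E Y(u)\big)\le\exp\Big(-\frac{(\E Y(u))^2}{2n\,(2n^{j-1})^2}\Big)\le e^{-c_dn}.
\]
By Markov's inequality, at least half of the witnesses have $Y(u)\ge\frac12\E Y(u)$ with probability at least $1-2e^{-c_dn}$. Since $M_l$ is an integer, \eqref{eq:liminf} shows that for large $T_l$ we have $M_l\ge2^{-k-3}F_l|\mathcal B_l|M_{l+1}$ with probability at least $1-3e^{-c_dn}$. A union bound over $l$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
If $\gamma(k,n)\le\gamma^*$ for all $k\le d$, then \eqref{eq:compose} and Vandermonde's identity give
\begin{equation}\label{eq:uniform}
\E|\Sh|\le3^{d+1}\max_{k\le d}\binom{nL}k\,(\gamma^*)^{L-1}.
\end{equation}
We use Proposition~\ref{prop:gamma}(b) with two choices of $\eta$.

First let $\eta=\frac12n^{-4/3}$. For $2\le k\le d$, Proposition~\ref{prop:volume}(b) gives
\[
\gamma(k,n)\le C_d\big(n^{k/2+11/6}(\log n)^{\lceil k/2\rceil}+n^{k/3+7/3}\big)\le C_d\,n^{k/2+2}.
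\]
The final bound also holds for $k\le1$. This proves the first inequality.

For the second inequality we may assume $d\le n$. Indeed, if $d>n$, replace $W_1$ by the $n\times n$ matrix $(W_1W_1^\top)^{1/2}O$, with an independent Haar orthogonal $O$. It has the same column space, so $\Sh$ does not change. Now let $\eta=\frac12(n+1)^{-2}$. Proposition~\ref{prop:volume}(a) gives
\[
\gamma(k,n)\le114\,n^{3/2}(n+1)^2\kappa^{n+1}+16\sqrt n\,(n+1)^3\le C\cdot1.26^n
\]
for all $k\le n$. Since $\binom{nL}k\le(eL)^n$ for $k\le n$ and $3e<9$, the claim follows from \eqref{eq:uniform}.

For the lower bound let $a_r=\sum_{0\le j\le r/2}4^{-j}\binom{r-j}j$. Then $a_0=a_1=1$ and $a_r=a_{r-1}+a_{r-2}/4$. Hence $a_r\ge\vartheta^{r-1}$, where $\vartheta=(1+\sqrt2)/2>1.207$ solves $\vartheta^2=\vartheta+1/4$. So some $j\le(n-1)/2$ satisfies
\[
4^{-j}\binom{n-1-j}j\ge\frac{\vartheta^{n-2}}n\ge c\cdot1.207^n .
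\]
Apply Proposition~\ref{prop:lower} with $k_0=\dots=k_{L-1}=2j$ and $m_l=n$ for all $l$.
\end{proof}

\end{document}
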